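\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ai}{\operatorname{Ai}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\begin{document}

\title{Finite-Time Vibration Control of Generic Strain Gradient Timoshenko Micro-cantilevers Using One Piezoelectric Voltage: Exponential Cost and a Painlev\'e II Transition in the Classical Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the asymptotic cost $\int_0^T\dot u^2dt$ of stopping a strain gradient Timoshenko micro-cantilever in time $T$ with one piezoelectric voltage $u$, when the material lengths are of order $\eps\to0$. The classical beam is assumed to have distinct wave speeds and no mode hidden from the actuator, as is true for almost every beam, and $\eps$ avoids a countable set. Let $T_0$ be the classical control time. Three laws are proved for set-point changes and for vibrations in finitely many fixed modes. For $T>T_0$ the cost converges to the classical cost. For $T<T_0$ it is $e^{\Phi(T)/\eps}$ up to polynomial factors, with $\Phi$ explicit. In a window of width $\eps^{2/3}$ around $T_0$, the rescaled cost converges to a multiple of one material-independent profile, given by the Hastings--McLeod solution of the second Painlev\'e equation. The same exponential rate is the sharp worst-case price of shortening to time $T$ an arbitrary manoeuvre of fixed duration $T_1>T_0$.
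\end{abstract}

\section{Introduction}
Micro-cantilevers in switches and scanning probes must be moved quickly and left without residual vibration. At their scale, stiffness depends on size, and the strain gradient Timoshenko model accounts for this through three material lengths \cite{wang}. Mehrvarz, Salarieh, Alasty and Vatankhah \cite{source} added a piezoelectric layer to this model, showed that its voltage enters one boundary condition, and proposed a feedback for asymptotic damping.

The material lengths change the nature of the control problem. A classical Timoshenko beam has finite wave speeds and cannot be stopped arbitrarily fast. A strain gradient beam has unbounded group velocities, however small its material lengths are. It is therefore natural to ask how much time the size effect can save, and at what price.

Controllability is known for scalar strain gradient beams \cite{vatankhah}, also in arbitrary time \cite{zhang}, and for classical Timoshenko systems with one input \cite{akil}. The closest work on the singular limit concerns the scalar equation $y_{tt}-y_{xx}+\eps^2y_{xxxx}=0$. Lions \cite{lions} proved convergence of its controls, and M\"unch and Castro \cite{castro} expanded them asymptotically, in both cases for times above the classical one. Exponential bounds on the cost are known for vanishing viscosity and dispersion \cite{coron,glass} and for fast controls \cite{miller,tenenbaum}. These works give neither matching exponents nor a transition profile.

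In this paper the model of \cite{source} is treated below, near and above the classical time $T_0$. The material lengths are proportional to $\eps$, which avoids a countable set, and two generic assumptions are made on the classical beam. For manoeuvres involving finitely many fixed modes, the least cost $J_\eps(T)$ is shown to satisfy
\begin{align*}
J_\eps(T)&\to J_0(T) &&(T>T_0),\\
\log J_\eps(T)&=\Phi(T)/\eps+O(\log(1/\eps)) &&(T<T_0),\\
\delta J_\eps(T_0+\tau\delta)&\to
\frac{\Lambda^2\exp\big(2\int_\tau^\infty q\big)}{4\big(\tau+2q(\tau)^2-2q'(\tau)\big)} &&(\tau\in\mathbb R).
\end{align*}
Here $\delta$ is an explicit multiple of $\eps^{2/3}$, the number $\Lambda$ is linear in the data and equals $1$ for a unit set-point change, and $q$ is the Hastings--McLeod function.

Section II gives the model and reduces the control problem to interpolation. Section III analyses the frequencies uniformly in $\eps$. Section IV constructs the voltages and proves the three laws (Theorems~\ref{above}, \ref{below} and~\ref{critical}). Section V evaluates them, and Section VI concludes.

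\section{Dynamics Model}
The deflection $v$ and the rotation $\alpha$ satisfy, on $0<x<L$,
\begin{equation}\label{pde}
\begin{aligned}
Av_{tt}+Pv_{xxxx}+Q\alpha_{xxx}-G(v_{xx}-\alpha_x)&=0,\\
B\alpha_{tt}+C\alpha_{xxxx}-Qv_{xxx}-R\alpha_{xx}-G(v_x-\alpha)&=0,
\end{aligned}
\end{equation}
where $P=E+F$, $Q=E-2F$ and $R=D+E+4F$ in the notation of \cite{source}. At $x=0$ we have $v=v_x=\alpha=\alpha_x=0$, and at $x=L$
\begin{equation}\label{bc}
\begin{aligned}
Pv_{xxx}+Q\alpha_{xx}-G(v_x-\alpha)&=0,& Pv_{xx}+Q\alpha_x&=0,\\
C\alpha_{xxx}-Qv_{xx}-R\alpha_x&=Hu(t),& \alpha_{xx}&=0.
\end{aligned}
\end{equation}
Multiplying all material lengths by $\eps\in(0,1]$ gives
\[
C=\eps^2C_1,\quad D=D_0+\eps^2D_1,\quad E=\eps^2E_1,\quad F=\eps^2F_1.
\]
The constants $A,B,G,C_1,D_0,D_1,E_1,F_1>0$ and $H\ne0$ are fixed. The mass form is $\int_0^L(Av^2+B\alpha^2)$. The stiffness form is $a_0+\eps^2a_1$, where
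\begin{align*}
a_0&=\int_0^L D_0\alpha'^2+G(v'-\alpha)^2,\\
a_1&=\int_0^L C_1\alpha''^2+D_1\alpha'^2+E_1(v''+\alpha')^2+F_1(2\alpha'-v'')^2.
\end{align*}
Its domain $\mathcal V$ consists of the pairs in $H^2\times H^2$ satisfying the four conditions at $0$. The case $\eps=0$ is the classical beam, with form $a_0$ on $\mathcal V_0=\{(v,\alpha)\in H^1\times H^1:v(0)=\alpha(0)=0\}$. Define
\begin{gather*}
c_1^2=\frac GA,\quad c_2^2=\frac{D_0}B,\quad e_1=\frac{E_1+F_1}G,\quad e_2=\frac{C_1}{D_0},\\
T_0=\frac{2L}{c_1}+\frac{2L}{c_2},\qquad
\beta=3L\Big(\frac{e_1}{c_1^3}+\frac{e_2}{c_2^3}\Big),\qquad
\delta=(\beta\eps^2)^{1/3}.
\end{gather*}
The two assumptions are:
\begin{itemize}
\item[(A1)] $c_1\ne c_2$;
\item[(A2)] no eigenfunction of the classical beam has $\alpha(L)=0$.
\end{itemize}
Let $0<\omega_1\le\omega_2\le\cdots$ be the frequencies and $(v_n,\alpha_n)$ the mass-normalized modes. Their signs are chosen so that $b_n=-H\alpha_n(L)\ge0$. A superscript $0$ marks classical values.

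\begin{theorem}\label{generic}
If $c_1/c_2$ lies outside a certain countable set, then (A2) holds for all but countably many $L$. Under (A2) there is a countable set $\mathcal N\subset(0,1]$ such that, for $\eps\notin\mathcal N$, all frequencies are simple and all $b_n$ are positive. Moreover $\omega_n\to\omega_n^0$ and $b_n\to b_n^0$ as $\eps\to0$.
\end{theorem}
\begin{proof}
An analytic self-adjoint family of forms with fixed domain and compact resolvent has an orthonormal eigenbasis that is analytic in the real parameter \cite[Ch.~VII]{kato}.

On the unit interval the classical form becomes $\int G(v'-L\alpha)^2+D_0\alpha'^2$, which is analytic in $L\in\mathbb R$. If $r=c_1/c_2$ is irrational, its spectrum at $L=0$ is simple. The modes there are $(0,\sin kx)$ and $(\sin kx,0)$, with $\cos k=0$. The first kind has $\alpha(1)\ne0$. For the second kind, $\partial_L\alpha|_{L=0}$ is a nonzero multiple of $\cos kx-w$, where
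\[
w''+r^2k^2w=0,\qquad w(0)=1,\qquad w'(1)=-k\sin k.
\]
It vanishes at $x=1$ only if $\sin k\sin rk=r$. This excludes countably many $r$. For any other irrational $r$, the value $\alpha(1)$ is a nonzero analytic function of $L$ on every branch, and no two eigenvalue branches coincide identically. This proves the first claim.

Assumption (A2) makes the classical spectrum simple. Since $\mathcal V$ is dense in $\mathcal V_0$, the min--max principle gives $\omega_n\downarrow\omega_n^0$. Normalized modes with bounded frequencies are bounded in $H^1$, and $\eps^2a_1$ is bounded on them. As $\eps\to0$, a subsequence therefore converges uniformly, and testing against $\mathcal V$ shows that the limit is a normalized classical mode. Hence $b_n\to b_n^0$.

An eigenvalue branch that is analytic in $\eps>0$ has derivative $2\eps a_1\ge0$, so it is bounded as $\eps\to0$ and the same argument applies to it. By (A2), $\alpha(L)$ does not vanish identically on it. Two branches cannot coincide identically, since their limits would give a double classical eigenvalue. Let $\mathcal N$ consist of all these zeros and crossings.
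\end{proof}

From now on (A1) and (A2) hold and $\eps\notin\mathcal N$. Implied constants are independent of $\eps$, and $p$ denotes a constant exponent that may change from line to line.

A \emph{manoeuvre} consists of a finite-energy initial state and two voltages $u_0,u_1$. A real $u\in H^1(0,T)$ performs it if $u(0)=u_0$, $u(T)=u_1$, and at time $T$ the beam is at rest in the static equilibrium for $u_1$. Its cost is
\[
J_\eps(T)=\min\int_0^T\dot u(t)^2\,dt,
\]
with $J_\eps(T)=\infty$ if no such $u$ exists. This is proportional to the resistive loss of the current that charges the blocked capacitance of the layer.

The modal coordinates obey $\ddot w_n+\omega_n^2w_n=b_nu$. The vibration about equilibrium is described by
\[
\eta_n=\dot w_n+i\omega_n(w_n-b_nu/\omega_n^2),\qquad
\dot\eta_n=i\omega_n\eta_n-ib_n\dot u/\omega_n .
\]
These equations define a finite-energy solution, since $\sum b_n^2/\omega_n^2<\infty$ by continuity of the trace $\alpha(L)$. Put $\omega_0=0$, $\gamma_0=u_1-u_0$, and for $n\ge1$
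\[
\omega_{-n}=-\omega_n,\qquad
\gamma_n=\overline{\gamma_{-n}}=-i\omega_ne^{i\omega_nT/2}\eta_n(0)/b_n .
\]
Let $PW(a)$ be the Paley--Wiener space of entire functions of type at most $a$, with $\|U\|^2=\frac1{2\pi}\int_{\mathbb R}|U|^2$. Setting $U(z)=\int_0^T\dot u\,e^{-iz(t-T/2)}dt$ gives
\begin{equation}\label{moment}
J_\eps(T)=\min\{\|U\|^2:U\in PW(T/2),\ U(\omega_n)=\gamma_n\text{ for all }n\in\mathbb Z\}.
\end{equation}
Complex voltages may be admitted here, because taking the real part preserves the constraints and does not increase the cost.

A \emph{finite-mode manoeuvre} has $\eta_n(0)=0$ for $n>K$. The integer $K$ and the numbers $u_1-u_0,\eta_1(0),\dots,\eta_K(0)$ are independent of $\eps$, and these numbers are not all zero. The \emph{unit switch} has $K=0$ and $u_1-u_0=1$. Its cost is denoted by $J^1_\eps(T)$.

\section{Frequency Analysis}
For $s\ge0$ let $\xi_j(s)\ge0$ solve $c_j^2\xi^2(1+e_j\xi^2)=s^2$, and put
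\[
\Theta=L(\xi_1+\xi_2),\qquad \nu_\eps(t)=\frac{\Theta(\eps t)}{\pi\eps}.
\]
The function $\Theta$ is increasing and strictly concave. It satisfies $\Theta'(s)\lesssim s^{-1/2}$ and
\begin{equation}\label{theta}
\Theta(s)=T_0s/2-\beta s^3/6+O(s^5).
\end{equation}
The frequencies are first counted on the whole axis.

\begin{theorem}\label{weyl}
Uniformly in $t\ge0$ and $0<\eps\le1$, we have $\#\{n\ge1:\omega_n\le t\}=\nu_\eps(t)+O(1)$.
\end{theorem}
\begin{proof}
Replace $\mathcal V$ by the subspace of $H^2\times H^2$ on which $v=\alpha'=0$ at both ends. Both spaces have codimension four, so the count changes by $O(1)$. In the basis $(\sin kx,0)$, $(0,\cos kx)$, with $k\in(\pi/L)\mathbb N_0$, the new problem is block diagonal. The value $k=0$ gives one eigenvalue. The other blocks are
\[
\begin{pmatrix}(Gk^2+Pk^4)/A&(Qk^3-Gk)/\sqrt{AB}\\ (Qk^3-Gk)/\sqrt{AB}&(G+Rk^2+Ck^4)/B\end{pmatrix}.
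\]
Such a block differs by $O(k+\eps^2k^3)$ from the diagonal matrix with entries $\lambda_j(k)=c_j^2k^2(1+e_j\eps^2k^2)$. Since $\lambda_j'(k)\asymp k+\eps^2k^3$, there is a constant $s$ such that, for $k\ge2s$, the block lies between the diagonal matrices at $k-s$ and $k+s$. Counting their entries proves the claim.
\end{proof}

Finer information is needed in the disc $|z|\le W$, where
\[
W=\eps^{-3/4},\qquad \vartheta_j(z)=\frac{Lz}{c_j}-\frac{Le_j\eps^2z^3}{2c_j^3},\qquad \vartheta=\vartheta_1+\vartheta_2 .
\]
In this disc $\vartheta_j'=L/c_j+O(\eps^{1/2})$, so $\Im\vartheta_j(z)$ has the sign and size of $\Im z$. Let $\Delta_0(z)=\prod_{n\ge1}(1-z^2/(\omega_n^0)^2)$.

\begin{theorem}\label{det}
For small $\eps$ there is an even holomorphic function $\Delta_\eps$ on $|z|\le W$, with $\Delta_\eps(0)=1$, whose zeros are simple and are exactly the $\omega_n$, $n\ne0$, in that disc. It converges locally uniformly to $\Delta_0$, and
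\begin{equation}\label{asym}
\Delta_\eps(z)=\cos\vartheta_1(z)\cos\vartheta_2(z)
+O\Big(\Big(\frac1{1+|z|}+\eps^{1/4}\Big)e^{|\Im\vartheta(z)|}\Big).
\end{equation}
For $\eps=0$, \eqref{asym} holds in the whole plane.
\end{theorem}
\begin{proof}
Use the slow variables $X=(v,\alpha,S,M)$ and the fast variables $Y=(y_1,\dots,y_4)$, where
\begin{gather*}
S=G(v'-\alpha)-Pv'''-Q\alpha'',\qquad M=R\alpha'+Qv''-C\alpha''',\\
y_1=v'-\alpha-\frac SG,\quad y_2=\alpha'-\frac M{D_0},\quad
y_3=\frac{Pv''+Q\alpha'}\eps,\quad y_4=\frac{C\alpha''}\eps .
\end{gather*}
At frequency $z$, system \eqref{pde} becomes $(X,Y)'=\mathsf A(X,Y)$, namely
\begin{gather*}
v'=\alpha+\frac SG+y_1,\quad \alpha'=\frac M{D_0}+y_2,\quad S'=-Az^2v,\quad M'=-Bz^2\alpha-S-Gy_1,\\
y_1'=\frac{y_3}{\eps(E_1+F_1)}-\Big(1+\frac QP\Big)\alpha'-\frac{S'}G,\qquad
y_2'=\frac{y_4}{\eps C_1}-\frac{M'}{D_0},\\
y_3'=\frac{Gy_1}\eps,\qquad
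y_4'=\frac{D_0y_2}\eps+\frac QPy_3+\frac{R-D_0-Q^2/P}\eps\,\alpha'.
\end{gather*}
The first line with $Y=0$ is the classical system $X'=\mathsf A_0X$.

Let $\varrho=1+|z|$, and take norms after multiplying $v$ and $\alpha$ by $\varrho$. Then $\eps\mathsf A=\operatorname{diag}(0,\mathsf S)+O(\eps\varrho)$, where the constant matrix $\mathsf S$ has eigenvalues $\pm e_1^{-1/2},\pm e_2^{-1/2}$. Riesz projections give slow, stable and unstable invariant subspaces. They are holomorphic in $z^2$ and lie within $O(\eps\varrho)$ of the unperturbed ones. Parametrize them by $X$, $(y_1,y_2)$ and $(y_3,y_4)$, respectively. On the slow subspace $X'=\mathsf A_\eps X$, with $\mathsf A_\eps=\mathsf A_0+O(\eps\varrho^2)$.

Prescribe the slow and stable parameters at $0$ and the unstable parameters at $L$. Let $\Delta_\eps$ be the determinant of the map from these parameters to
\[
\big(v(0),\alpha(0),S(L),M(L);\ v'(0),\alpha'(0);\ y_3(L),y_4(L)\big).
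\]
It is unaffected by the weight $\varrho$, which scales two rows and two columns inversely. It is a characteristic determinant of the eigenvalue problem, so the orders of its zeros are the algebraic multiplicities \cite{naimark}. These equal one by self-adjointness and Theorem~\ref{generic}.

A fast solution is $O(e^{-c/\eps})$ at the opposite end, for some $c>0$, while slow solutions are at most $e^{O(W)}$. Deleting the former entries changes the determinant by $O(e^{-c/(2\eps)})$. The lower right $4\times4$ block is then $I+O(\eps\varrho)$, and the upper right block is $O(\eps\varrho)$. Row elimination gives
\begin{equation}\label{reduced}
\Delta_\eps=(1+O(\eps\varrho))\det\begin{pmatrix}(I\ \ 0)+O(\eps\varrho)\\ \big[(0\ \ I)+O(\eps\varrho)\big]e^{L\mathsf A_\eps}\end{pmatrix}+O(e^{-c/(2\eps)}).
\end{equation}
For bounded $z$ this tends to the classical characteristic determinant. That function is even, has exponential type and equals $1$ at $0$, so it is $\Delta_0$ by Hadamard's theorem. Dividing by $\Delta_\eps(0)=1+O(\eps)$ gives the normalization.

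For large $|z|$ use the weight $z$ in place of $\varrho$. Then $\mathsf A_\eps/z$ is within $O(|z|^{-1}+\eps|z|)$ of the matrix of two uncoupled strings. Its eigenvalues $\pm i/c_1,\pm i/c_2$ are distinct by (A1), so the eigenvectors are equally close. Each eigenvalue $ik$ of $\mathsf A_\eps$ satisfies
\[
(Gk^2+Pk^4-Az^2)(G+Rk^2+Ck^4-Bz^2)=(Qk^3-Gk)^2=O(|z|^2).
\]
For $k$ near $\pm z/c_j$, one factor has size $|z|^2$, and so $c_j^2k^2(1+e_j\eps^2k^2)=z^2+O(1)$. Hence
\[
\pm Lk=\vartheta_j(z)+O(|z|^{-1}+\eps^4|z|^5).
\]
Expand the determinant in \eqref{reduced} in the eigenbasis. It is a sum of six exponentials $e^{iL(k+k')}$, one for each pair of eigenvalues. Their coefficients are within $O(|z|^{-1}+\eps|z|)$ of those for the uncoupled strings, which give the product of cosines. Since $\eps|z|$ and $\eps^4|z|^5$ are at most $\eps^{1/4}$, this proves \eqref{asym}. The same computation applies to $\mathsf A_0$.
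\end{proof}

Call a large radius $\rho<W$ \emph{good} if $|\cos\vartheta_j(\rho)|\ge1/10$ for $j=1,2$. Each condition fails on less than a tenth of any long interval in $[0,W]$. On the arcs of $|z|=\rho$ where $|\Im z|\le1$, the value $\Re\vartheta_j(z)$ is close to $\pm\vartheta_j(\rho)$. Therefore
\begin{equation}\label{good}
|\Delta_\eps(z)|\asymp e^{|\Im\vartheta(z)|}\quad\text{on good circles.}
\end{equation}

\section{Controller design}
Voltages are constructed by adding auxiliary zeros to the frequencies of the beam. This is the classical moment method with a multiplier \cite{russell,miller,tenenbaum}. Standard facts on entire functions can be found in \cite{levin}. Below $T_0$, the auxiliary zeros follow a constrained equilibrium distribution, an idea from the theory of orthogonal polynomials \cite{rakhmanov,buyarov}. Near $T_0$ they are taken from an Airy function.

\subsection{Products and interpolation}
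For $0<t_1\le t_2\le\cdots$ with counting function $n(t)$, and for a Lipschitz function $\mu$ with $\mu(0)=0$, write
\[
\Pi(z)=\prod_j\Big(1-\frac{z^2}{t_j^2}\Big),\qquad
\Omega_\mu(z)=\int_0^\infty\log\Big|1-\frac{z^2}{t^2}\Big|\,d\mu(t).
\]
If $\mu(t)=at/\pi$, then $\Omega_\mu(z)=a|\Im z|$.

\begin{theorem}\label{product}
Suppose that $t_1\ge1/b$, $0\le\mu'\le b$ and $|n-\mu|\le b$. Let $|\Im\zeta|\le1$, and let $\zeta$ have distance at least $1/b$ from the zeros of $\Pi$. Then, for all $z$,
\[
|\Pi(z)/\Pi(\zeta)|\le(2+|z-\zeta|)^p\,e^{\Omega_\mu(z)-\Omega_\mu(\zeta)},
\]
where $p$ depends only on $b$. In particular one may take $\zeta=0$.
\end{theorem}
\begin{proof}
The function $\chi=\log|\Pi|-\Omega_\mu$ is symmetric about the real axis. Integration by parts gives
\[
|\nabla\chi(z)|\le b\int_{\mathbb R}|z-t|^{-2}dt=\pi b/|\Im z|.
\]
Integrating along a hyperbolic geodesic yields $|\chi(z)-\chi(z')|\lesssim\log(2+|z-z'|)$ whenever $\Im z,\Im z'\ge1$. For $y\ge0$, both $|\Pi(x+iy)|$ and $\Omega_\mu(x+iy)$ increase with $y$, and $\partial_y\Omega_\mu\le\pi b$. Thus $\chi(x+iy)\le\chi(x+i)+\pi b$ for $|y|\le1$. Finally,
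\[
\chi(\Re\zeta+i)-\chi(\zeta)\le\tfrac12\sum_{j,\pm}\log(1+|\zeta\pm t_j|^{-2})\lesssim1,
\]
because each unit interval contains boundedly many zeros.
\end{proof}

Polynomial growth will be removed by the factor $\sigma_h(z)=\big(\sin(hz/N)/(hz/N)\big)^N$, with $N$ a sufficiently large fixed integer. It satisfies $\sigma_h(0)=1$, $|\sigma_h|\le1$ on $\mathbb R$, and
\[
|\sigma_h(z)|\lesssim(1+h|z|)^{-N}e^{h|\Im z|}.
\]

Suppose that $V$ satisfies the constraints in \eqref{moment} for the unit switch, and that $V'(\omega_n)\ne0$ for $0<|n|\le K$. For a finite-mode manoeuvre define
\begin{equation}\label{interp}
I_V(z)=\sum_{0<|n|\le K}\frac{\gamma_nV(z)}{V'(\omega_n)(z-\omega_n)},\qquad
\Lambda_V=\gamma_0+\sum_{0<|n|\le K}\frac{\gamma_n}{\omega_nV'(\omega_n)}.
\end{equation}
A function $U\in PW(T/2)$ is admissible exactly when $U-I_V$ vanishes at all $\omega_n$, $n\ne0$, and equals $\Lambda_V$ at $0$. In particular $I_V+\Lambda_VV$ is admissible, and
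\begin{equation}\label{compare}
\Big|\sqrt{J_\eps(T)}-|\Lambda_V|\sqrt{J^1_\eps(T)}\Big|\le\|I_V\|.
\end{equation}

\subsection{Control above the classical time}
\begin{theorem}\label{above}
For every finite-mode manoeuvre and every $T>T_0$, we have $J_\eps(T)\to J_0(T)<\infty$ as $\eps\to0$.
\end{theorem}
\begin{proof}
Put $d_0=(T-T_0)/2$. Choose $0<d<d_0$ with $\cos(d\omega_n^0)\ne0$ for $1\le n\le K$. Form $\Pi_\eps$ from the positive frequencies and the solutions of
\[
(T_0/2+d)t-\pi\nu_\eps(t)=\pi(j-\tfrac12),\qquad j\ge1.
\]
Theorems~\ref{weyl} and~\ref{product} give $|\Pi_\eps(z)|\le(2+|z|)^pe^{(T_0/2+d)|\Im z|}$. Each zero converges and $t_j\gtrsim j$, so $\Pi_\eps\to\Pi_0=\Delta_0\cos(d\,\cdot)$ locally uniformly. For small fixed $h>0$, the function $V_\eps=\Pi_\eps\sigma_h$ converges in $PW(T/2)$, and $V_\eps'(\omega_n)$ has a nonzero limit for $0<|n|\le K$. By \eqref{interp}, $J_\eps(T)$ is bounded and $J_0(T)$ is finite. Weak limits of minimizers satisfy the classical constraints, so $\liminf J_\eps(T)\ge J_0(T)$.

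Let $U_0$ be the classical minimizer. Write $U_0/\Delta_0=r_0+f$, where $r_0$ is the sum of the principal parts at $\omega_n^0$, $0<|n|\le K$. By \eqref{good}, the entire function $f$ has exponential type. By \eqref{asym}, $|\Delta_0(z)|\asymp e^{T_0|\Im z|/2}$ for large $|\Im z|$. Thus $f$ is square integrable on a horizontal line and is $O(e^{d_0|z|})$ on the imaginary axis, so $f\in PW(d_0)$.

Approximate $f$ by an element of $PW(d)$, with $d$ close to $d_0$. Note that $r_0-\cos(d\,\cdot)\tilde r\in PW(d)$ for a suitable rational $\tilde r$ with the same poles. Since $\Delta_0$ is bounded on $\mathbb R$, the sampling theorem shows that $U_0$ can be approximated in norm by functions $\Pi_0r\sigma_h$. Here $h<d_0-d$, and $r$ is a finite sum of simple fractions with poles at zeros of $\cos(d\,\cdot)$ or at $\omega_n^0$, $0<|n|\le K$.

Move these poles to the corresponding zeros of $\Pi_\eps$ to obtain $r_\eps$. By dominated convergence, $\Pi_\eps r_\eps\sigma_h\to\Pi_0r\sigma_h$ in norm. A diagonal choice gives $U_\eps\to U_0$ in $PW(T/2)$, with $U_\eps(\omega_n)=0$ for $|n|>K$. The other $2K+1$ constraints hold up to $o(1)$. Formula \eqref{interp}, applied to these defects with $V=V_\eps$, corrects them by a function of norm $o(1)$.
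\end{proof}

\subsection{Control below the classical time}
Define
\begin{equation}\label{Phi}
\mathcal T(r)=\frac4\pi\int_0^{\pi/2}\Theta'(r\sin\phi)\,d\phi,\qquad
\Phi(T)=\int_0^\infty\big(\mathcal T(r)-T\big)_+\,dr .
\end{equation}
The function $\mathcal T$ decreases strictly from $T_0$ to $0$. For $0<T\le T_0$, the root $r_T$ of $\mathcal T(r)=T$ satisfies $r_T\lesssim T^{-2}$.

\begin{theorem}\label{below}
Fix $T_1>T_0$. There are $\eps_0,p>0$ such that, for $0<\eps\le\eps_0$, $0<T\le T_0$ and every manoeuvre,
\begin{equation}\label{compress}
J_\eps(T)\le\Big(2+\frac1{\eps T}\Big)^pe^{\Phi(T)/\eps}J_\eps(T_1).
\end{equation}
For every finite-mode manoeuvre, with $\eps_0$ and $p$ depending on it,
\begin{equation}\label{rate}
\Big|\log J_\eps(T)-\frac{\Phi(T)}\eps\Big|\le p\log\Big(2+\frac1{\eps T}\Big).
\end{equation}
\end{theorem}
\begin{proof}
\emph{Auxiliary zeros.} Let $h=\eps T^2/(4T_0)$ and $T'=T-2h\ge T/2$. Then
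\[
\Phi(T')\le\Phi(T)+2hr_{T'}=\Phi(T)+O(\eps).
\]
Abel inversion of \eqref{Phi}, followed by integration by parts, gives
\[
2\pi\nu_\eps(t)=T_0t+\int_0^\infty\sqrt{(t^2-r^2/\eps^2)_+}\;\mathcal T'(r)\,dr .
\]
Define $\mu$ by the same formula with upper limit $r_{T'}$. Since $\mathcal T'\le0$, both $\mu-\nu_\eps$ and $T_0t/(2\pi)-\mu$ are nondecreasing. Form $\Pi$ from the positive frequencies and the jump points of $\lfloor\mu-\nu_\eps\rfloor$. By Theorem~\ref{weyl}, Theorem~\ref{product} applies uniformly in $\eps$ and $T$.

For $\rho\ge0$ we have
\[
\frac1\pi\int_0^\infty\log\Big|1-\frac{z^2}{s^2+\rho^2}\Big|\,ds=\Re\sqrt{\rho^2-z^2}-\rho,\qquad \Re\sqrt{\rho^2-z^2}\ge|\Im z|.
\]
It follows that
\[
2\Omega_\mu(z)=T_0|\Im z|+\int_0^{r_{T'}}\Big(\Re\sqrt{r^2/\eps^2-z^2}-\frac r\eps\Big)\mathcal T'(r)\,dr .
\]
This is nonnegative on $\mathbb R$, and hence everywhere. Since $-\int_0^{r_{T'}}r\mathcal T'\,dr=\Phi(T')$,
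\begin{equation}\label{pot}
0\le2\Omega_\mu(z)\le T'|\Im z|+\Phi(T')/\eps .
\end{equation}

\emph{Upper bound.} We may assume $J_\eps(T_1)<\infty$, with minimizer $U_1$. The function $\tilde U=e^{-iz(T_1-T)/2}U_1$ takes the values required in \eqref{moment} for time $T$. For $m\in\mathbb Z$ choose $x_m\in[m,m+\frac12]$ at distance $\gtrsim1$ from the zeros of $z\Pi(z)$. Let $\Gamma_m$ be the boundary of the rectangle $[x_m,x_{m+1}]\times[-1,1]$, and put
\[
V_m(z)=z\Pi(z)\sigma_h(z-m),\qquad \mathcal C=h^{-N}e^{\Phi(T)/(2\eps)}.
\]
For small $\eps$ we have $|\sigma_h(\zeta-m)|\ge1/2$ on and inside $\Gamma_m$. Theorem~\ref{product} and \eqref{pot} give, for $\zeta\in\Gamma_m$,
\[
|V_m(z)/V_m(\zeta)|\lesssim\mathcal C(1+|z-m|)^{-2}e^{T|\Im z|/2}.
\]
Let $\tilde U_m$ be $V_m$ times the sum of the principal parts of $\tilde U/V_m$ inside $\Gamma_m$. This entire function agrees with $\tilde U$ at the $\omega_n$ inside $\Gamma_m$ and vanishes at the others. Outside $\Gamma_m$,
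\[
\tilde U_m(z)=\frac{V_m(z)}{2\pi i}\oint_{\Gamma_m}\frac{\tilde U(\zeta)\,d\zeta}{V_m(\zeta)(z-\zeta)}.
\]
Use this formula for $|z-m|\ge3$ and the maximum principle for $|z-m|<3$. With $s_m=\max_{\Gamma_m}|\tilde U|$ we obtain
\[
|\tilde U_m(z)|\lesssim\mathcal Cs_m(1+|z-m|)^{-2}e^{T|\Im z|/2}.
\]
The Plancherel--P\'olya inequality gives $\sum s_m^2\lesssim\|U_1\|^2$. By Young's inequality, $\sum_m\tilde U_m$ converges in $PW(T/2)$ to an admissible function of norm $\lesssim\mathcal C\|U_1\|$. This proves \eqref{compress}. Together with Theorem~\ref{above}, it gives the upper bound in \eqref{rate}.

\emph{Lower bound.} Let $U$ be the minimizer for a finite-mode manoeuvre, and write $J=J_\eps(T)$. Choose $0\le n\le K$ with $|\gamma_n|\gtrsim1$. By Theorem~\ref{weyl} and simplicity of the frequencies, the number $Z(t)$ of zeros of $U(\omega_n+\cdot)$ in $[-t,t]$ is at least $2\nu_\eps(t)-O(\min(t,1))$.

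On the plane cut along the real rays $|x|\ge\rho$, the function
\[
U(\omega_n+z)\exp\big(-\tfrac T2\sqrt{\rho^2-z^2}\big)
\]
is holomorphic and bounded by $\sqrt{TJ}$. Map the unit disc onto this domain by $z=2\rho\zeta/(1+\zeta^2)$. Jensen's inequality gives
\begin{align}
\tfrac12\log(TJ)&\ge\log|\gamma_n|-\frac{T\rho}2+\int_0^\rho\frac{\rho Z(t)\,dt}{t\sqrt{\rho^2-t^2}}\notag\\
&\ge2\int_0^{\pi/2}\frac{\nu_\eps(\rho\sin\phi)}{\sin\phi}\,d\phi-\frac{T\rho}2-O(\log(2+\rho)).\label{jensen}
\end{align}
For $\rho=r_T/\eps$, the first two terms on the last line sum to $\Phi(T)/(2\eps)$. For $T=T_0$, the bound $TJ\ge|\gamma_n|^2$ suffices.
\end{proof}

By passage to the limit, Theorem~\ref{weyl} also holds for $\eps=0$, with $\nu_0(t)=T_0t/(2\pi)$. Letting $\rho\to\infty$ in \eqref{jensen} shows that the classical beam can perform no finite-mode manoeuvre in a time $T<T_0$.

\subsection{Control near the classical time}
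Let $q$ be the Hastings--McLeod solution \cite{hm} of
\[
q''=\tau q+2q^3,\qquad q(\tau)\sim\Ai(\tau)\quad(\tau\to+\infty),
\]
and define
\[
\mathcal P(\tau)=\big(\tau+2q^2-2q'\big)\exp\Big(-2\int_\tau^\infty q\Big),\qquad
\psi(x)=\frac{\tau x}2+\frac{x^3}6 .
\]
For $T=T_0+\tau\delta$ there is the exact identity
\begin{equation}\label{phase}
Tz/2=\vartheta(z)+\psi(\delta z).
\end{equation}
This leads to the space $\mathcal H_\tau$ of entire functions $f$ such that $fe^{i\psi}$ and $fe^{-i\psi}$ belong to the Hardy spaces of the upper and lower half-planes, respectively.

The next theorem evaluates the reproducing kernel of $\mathcal H_\tau$ at the origin. Up to scaling, the answer is a value of the Painlev\'e II kernel of random matrix theory \cite{bleher,claeys}, and the same expression occurs in \cite{baik}. No novelty is claimed for this special function. A direct proof is included, based on the following result of Tracy and Widom \cite{tw}. The operator $\mathsf H$ on $L^2(0,\infty)$ with kernel $\Ai(t+t'+\tau)$ has norm less than one, and
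\begin{equation}\label{TW}
q(\tau)=\big((I-\mathsf H^2)^{-1}\mathsf a\big)(0),\qquad \mathsf a(t)=\Ai(t+\tau).
\end{equation}

\begin{theorem}\label{kernel}
For every $\tau\in\mathbb R$, $\mathcal P(\tau)>0$ and
\[
\min\{\|f\|^2:f\in\mathcal H_\tau,\ f(0)=1\}=1/\mathcal P(\tau).
\]
The minimizer is even and is $O(|e^{-i\psi}|)$ in the closed upper half-plane.
\end{theorem}
\begin{proof}
Let $\kappa_\pm=(I\pm\mathsf H)^{-1}\mathsf a$. These real functions and their derivatives decay faster than exponentially, because $\kappa_\pm=\mathsf a\mp\mathsf H\kappa_\pm$. Define the entire functions
\[
m(z)=1+\int_0^\infty\kappa_-(t)e^{izt}dt,\qquad
\mathcal B(z)=\frac{e^{i\psi(z)}m(z)-e^{-i\psi(z)}m(-z)}{2i}.
\]
The function $\mathcal B$ is odd and real on $\mathbb R$, where it equals $\sin\psi+o(1)$ at infinity.

The formula $\kappa_-=\mathsf a+\mathsf H\kappa_-$ extends $\kappa_-$ to a bounded function on $\mathbb R$. For $\Im z<0$ we have $\int_{\mathbb R}\Ai(t+\tau)e^{izt}dt=e^{-2i\psi(z)}$. The transform of the extension is therefore $e^{-2i\psi(z)}m(-z)$, and
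\[
2i\,\mathcal B(z)e^{-i\psi(z)}=1-\int_{-\infty}^0\kappa_-(t)e^{izt}dt .
\]
This is bounded for $\Im z\le-1$. The definition of $\mathcal B$ shows that it is also bounded for $-1\le\Im z\le0$. Hence $\mathcal B(z)/z\in\mathcal H_\tau$.

For $f\in\mathcal H_\tau$, the functions $fe^{\pm i\psi}m(\pm\,\cdot)$ lie in the respective Hardy spaces. Their principal value integrals against $1/x$ are $\pm i\pi f(0)m(0)$. Thus
\[
\frac1{2\pi}\int_{\mathbb R}f(x)\frac{2\mathcal B(x)}x\,dx=m(0)f(0).
\]
Put $I_\pm=1\mp\int_0^\infty\kappa_\pm$ and $I_1=\int_0^\infty t\kappa_-$. It is shown below that $m(0)=I_->0$. So $2\mathcal B(x)/(I_-x)$ is the reproducing kernel at $0$. Its value at $0$ is $\tau+2I_1/I_-$, which is positive because it is the squared norm of a nonzero function. By Cauchy--Schwarz, the required minimum is the reciprocal of this value and is attained by a multiple of the kernel.

It remains to identify that value. Let a prime on $\kappa_\pm$ or $\mathsf a$ denote $d/dt$. Since $(\mathsf H\varphi)'=-\mathsf H\varphi'-\varphi(0)\mathsf a$, differentiation gives
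\[
(I\mp\mathsf H)\kappa_\pm'=\mathsf a'\pm\kappa_\pm(0)\mathsf a,\qquad
(I\pm\mathsf H)\partial_\tau\kappa_\pm=\kappa_\pm'.
\]
By \eqref{TW}, $\kappa_+(0)+\kappa_-(0)=2q$. Combining these identities yields
\[
\partial_\tau\kappa_\pm=\tfrac12(\kappa_+'+\kappa_-')\pm q\kappa_\pm .
\]
Integration in $t$ gives $\partial_\tau I_\pm=\pm qI_\pm$ and $\partial_\tau I_1=\frac12(I_+-I_-)-qI_1$. As $\tau\to+\infty$, $I_\pm\to1$ and $I_1\to0$. Hence $I_\pm=\exp(\mp\int_\tau^\infty q)$ and
\[
\partial_\tau(\tau+2I_1/I_-)=\exp\Big(-2\int_\tau^\infty q\Big).
\]
By the Painlev\'e equation, $\mathcal P$ has the same derivative. Both functions are $\tau+o(1)$ at $+\infty$, so they coincide.
\end{proof}

The transition law can now be proved. For a finite-mode manoeuvre, let $\gamma_n^0$ be the value of $\gamma_n$ at $\eps=0$ and $T=T_0$, and put
\[
\Lambda=u_1-u_0+2\sum_{n=1}^K\frac{\Re\gamma_n^0}{\omega_n^0\,\Delta_0'(\omega_n^0)}.
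\]

\begin{theorem}\label{critical}
For every finite-mode manoeuvre and every $\tau\in\mathbb R$,
\[
\lim_{\eps\to0}\delta\,J_\eps(T_0+\tau\delta)=\frac{\Lambda^2}{4\,\mathcal P(\tau)}.
\]
\end{theorem}
\begin{proof}
Write $T=T_0+\tau\delta$. The phase $\vartheta_j(x/\delta)$ is $Lx/(c_j\delta)$ minus a fixed multiple of $x^3$. By \eqref{asym}, (A1) and the Riemann--Lebesgue lemma,
\begin{equation}\label{mean}
\int_{|x|\le\delta W}|\Delta_\eps(x/\delta)|^2\varphi(x)\,dx\to\frac14\int_{\mathbb R}\varphi\qquad(\varphi\in L^1(\mathbb R)).
\end{equation}
Steps 1--4 treat the unit switch.

\emph{Step 1: a generating function for the limit problem.} The even function $\Ai(-4^{-2/3}(x^2+2\tau))$ has finitely many zeros on the imaginary axis. Its other zeros $\pm x_j$ are real and simple. Remove the former by dividing by an even polynomial, and normalize the result $\mathcal G$ by $\mathcal G(0)=1$. The Airy asymptotics \cite[Ch.~9]{nist} give constants $g_0\ne0$ and $p_0\ge\frac12$ such that, for large $|x|$,
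\begin{align*}
\mathcal G(x)&=g_0x^{-p_0}\big[\cos(\psi(x)-\pi/4)+O(|x|^{-1}e^{|\Im\psi(x)|})\big],&&|\arg x|\le\pi/6,\\
|\mathcal G(x)|&\asymp|x|^{-p_0}|e^{-i\psi(x)}|,&&\pi/6\le\arg x\le5\pi/6.
\end{align*}
Thus the number of $x_j\le s$ is $\psi(s)/\pi+O(1)$. Also
\begin{equation}\label{airy}
|\mathcal G(x)|\asymp|x|^{-p_0}|e^{-i\psi(x)}|\qquad(|x|=s,\ \Im x\ge0)
\end{equation}
for every large $s$ with $|\cos(\psi(s)-\pi/4)|\ge1/10$. This condition fails on less than a tenth of any large interval $[s/2,s]$.

Let $\tau'<\tau$. Multiply the minimizer in $\mathcal H_{\tau'}$ by $\sigma_{(\tau-\tau')/2}$. The product $f$ is even and satisfies $f(0)=1$, $\|f\|^2\le1/\mathcal P(\tau')$, and $|f|\lesssim(1+|x|)^{-N}|e^{-i\psi}|$ for $\Im x\ge0$. For large $N$, the quotient $f/\mathcal G$ tends to zero on the circles \eqref{airy}. The residue theorem gives
\[
f(x)=\sum_{\mathcal G(s)=0}\frac{f(s)}{\mathcal G'(s)}\,\frac{\mathcal G(x)}{x-s}.
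\]
At the zeros $s$, both $1/|\mathcal G'(s)|$ and $\|\mathcal G/(\cdot-s)\|$ grow at most polynomially. For large $N$ the series therefore converges in norm and at $x=0$. Truncate it and normalize. We obtain finite sums $r$ of simple fractions, with poles among the $\pm x_j$ and $r(0)=1$, for which $\|\mathcal Gr\|$ is arbitrarily close to $\|f\|$.

\emph{Step 2: a generating function for the beam.} By \eqref{theta} and \eqref{phase},
\[
\frac{Tt}{2\pi}-\nu_\eps(t)=\frac{\psi(\delta t)}\pi+O(1)\qquad(0\le t\le W).
\]
The left side is convex, vanishes at $0$ and is positive at $W$, so it increases for $t\ge W$. Form $\Pi_\eps$ from the positive frequencies, the points $x_j/\delta\le W$, and the jump points of $\lfloor Tt/(2\pi)-\nu_\eps(t)\rfloor$ beyond $W$. By Theorem~\ref{weyl}, the total count is $Tt/(2\pi)+O(1)$. Hence
\begin{equation}\label{global}
|\Pi_\eps(z)|\le(2+|z|)^pe^{T|\Im z|/2}.
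\end{equation}
Comparing zeros in $|z|<W$, we may write
\[
\Pi_\eps(z)=e^{g(z)}\Delta_\eps(z)\mathcal G(\delta z),
\]
with $g$ holomorphic and $g(0)=0$. Choose a good radius $\rho\in[W/2,W)$ such that \eqref{airy} holds for $s=\delta\rho$. By \eqref{good}, \eqref{phase} and \eqref{global}, $|e^g|\le W^p$ on this circle. The Borel--Carath\'eodory inequality gives $|g(z)|\lesssim|z|W^{-1}\log W$ for $|z|\le W/4$. Consequently $g\to0$ uniformly for $|z|\le W_1=\eps^{-7/10}$.

\emph{Step 3: upper bound.} Fix $r$ from Step 1 and $h>0$, and put
\[
V(z)=\Pi_\eps(z)\,r(\delta z)\,\sigma_h(\delta z).
\]
For small $\eps$ this is entire, has type at most $T/2+h\delta$, equals $1$ at $0$, and vanishes at every $\omega_n$, $n\ne0$. For real $|z|\ge W_1$ we have $\delta|z|\gtrsim|z|^{1/21}$. By \eqref{global}, this region contributes $o(1)$ to $\|V\|^2$ if $N$ is large. On the remaining region Step 2 and \eqref{mean} apply, and so
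\[
\limsup\delta J^1_\eps\big(T_0+(\tau+2h)\delta\big)\le\tfrac14\|\mathcal Gr\|^2 .
\]
By Step 1, the right side may be replaced by $1/(4\mathcal P(\tau'))$. The numbers $\tau'<\tau$ and $h>0$ are arbitrary and $\mathcal P$ is continuous. Therefore $\limsup\delta J^1_\eps(T_0+\tau\delta)\le1/(4\mathcal P(\tau))$ for every $\tau$.

\emph{Step 4: lower bound.} Let $V_\eps$ be the minimizer for the unit switch, and put
\[
f_\eps(x)=\frac{V_\eps(x/\delta)}{\Delta_\eps(x/\delta)},\qquad
\mathcal F_\eps^\pm(x)=V_\eps(x/\delta)e^{\pm iTx/(2\delta)}.
\]
Then $f_\eps$ is holomorphic for $|x|<\delta W$, and $f_\eps(0)=1$. By Step 3, the $\mathcal F^\pm_\eps$ are bounded in the two Hardy spaces, so $|\mathcal F_\eps^\pm(x)|\lesssim|\Im x|^{-1/2}$ in the respective half-planes.

For fixed $s>0$, choose a good radius $\rho\in[s/(2\delta),s/\delta]$. By \eqref{good} and \eqref{phase}, $|f_\eps(x)|\lesssim|\Im x|^{-1/2}$ on $|x|=\delta\rho$, with a constant depending on $s$. This bound is integrable on the circle, so Cauchy's formula shows that $(f_\eps)$ is locally bounded. Every sequence $\eps\to0$ thus has a subsequence along which $f_\eps$ converges locally uniformly to an entire $f$ with $f(0)=1$.

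For $\pm\Im x>0$, formulas \eqref{asym} and \eqref{phase} give $\mathcal F_\eps^\pm(x)\to\frac14f(x)e^{\pm i\psi(x)}$. By Fatou's lemma, $f\in\mathcal H_\tau$. Apply \eqref{mean} on bounded intervals and let the intervals grow. By Theorem~\ref{kernel}, along the subsequence,
\[
\liminf\delta\|V_\eps\|^2\ge\tfrac14\|f\|^2\ge\frac1{4\mathcal P(\tau)}.
\]
This proves the theorem for the unit switch.

\emph{Step 5: other finite-mode manoeuvres.} Local boundedness of $(f_\eps)$ implies $f_\eps(\delta z)\to1$ locally uniformly. Hence $V_\eps\to\Delta_0$ locally uniformly, and $\Lambda_{V_\eps}\to\Lambda$ in \eqref{interp}. For every large fixed $s$, the norm of $I_{V_\eps}$ is bounded on $[-s,s]$ and is $O(\|V_\eps\|/s)$ outside this interval. Thus $\delta\|I_{V_\eps}\|^2\to0$, and \eqref{compare} completes the proof.
\end{proof}

\section{Evaluation of the Cost Laws}
By \eqref{theta}, $\mathcal T(r)=T_0-\beta r^2/2+O(r^4)$. Therefore
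\[
\Phi(T)\sim\frac{2\sqrt2}{3\sqrt\beta}\,(T_0-T)^{3/2}\qquad(T\uparrow T_0).
\]
By \eqref{rate}, a finite-mode manoeuvre whose cost is bounded by a power of $1/\eps$ can finish at most $O((\eps\log(1/\eps))^{2/3})$ before $T_0$. At $T=T_0+\tau\delta$ with $\tau<0$, the quotient $\Phi(T)/\eps$ tends to $\frac{2\sqrt2}3|\tau|^{3/2}$. This matches the exponential factor in $1/\mathcal P(\tau)$, because $q(\tau)\sim\sqrt{|\tau|/2}$ as $\tau\to-\infty$ \cite{hm}.

As $\tau\to+\infty$ we have $\mathcal P(\tau)=\tau+o(1)$, which corresponds to a cost $1/(4(T-T_0))$ for the unit switch. This is the cost of four separate voltage ramps of height $1/4$ and duration $T-T_0$, one for each exponential in $\cos\vartheta_1\cos\vartheta_2$.

Since \eqref{rate} is uniform in $T$, it also describes very fast control of a fixed beam. As $s\to\infty$,
\[
\Theta'(s)\sim\frac{\ell}{2\sqrt s},\qquad \ell=L\sum_{j=1}^2(c_j^2e_j)^{-1/4}.
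\]
Thus $\mathcal T(r)\sim\ell\,\Gamma(1/4)^2/\sqrt{2\pi^3r}$. For a finite-mode manoeuvre and a fixed, sufficiently small $\eps\notin\mathcal N$, it follows that
\[
\lim_{T\to0}T\log J_\eps(T)=\frac{\Gamma(1/4)^4L^2}{2\pi^3}\Big[\Big(\frac A{E+F}\Big)^{1/4}+\Big(\frac BC\Big)^{1/4}\Big]^2 .
\]

\section{Conclusion}
The cost of finite-time control by one piezoelectric voltage was determined in the classical limit, under (A1) and (A2) and for $\eps$ outside a countable set. For small $\eps$, any manoeuvre that is possible in a fixed time $T_1>T_0$ is possible in every shorter time. Below $T_0$, the worst-case increase in cost has the exact exponential rate $\Phi(T)/\eps$. For finite-mode manoeuvres the classical cost is recovered above $T_0$, and the transition takes place on the time scale $(\beta\eps^2)^{1/3}$ with the material-independent profile $1/\mathcal P$. Equal wave speeds, internal damping, and the transition law for states with infinitely many excited modes were not treated.

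\begin{thebibliography}{99}
\bibitem{wang} B. Wang, J. Zhao and S. Zhou, ``A micro scale Timoshenko beam model based on strain gradient elasticity theory,'' \emph{Eur. J. Mech. A/Solids}, vol. 29, 2010.
\bibitem{source} A. Mehrvarz, H. Salarieh, A. Alasty and R. Vatankhah, ``Boundary vibration control of strain gradient Timoshenko micro-cantilevers using piezoelectric actuators,'' arXiv:1812.01155, 2018.
\bibitem{vatankhah} R. Vatankhah, A. Najafi, H. Salarieh and A. Alasty, ``Exact boundary controllability of vibrating non-classical Euler--Bernoulli micro-scale beams,'' \emph{J. Math. Anal. Appl.}, vol. 418, 2014.
\bibitem{zhang} Y. L. Zhang and J. M. Wang, ``Exact controllability of a micro beam with boundary bending moment,'' \emph{Int. J. Control}, vol. 92, 2019.
\bibitem{akil} M. Akil, Y. Chitour, M. Ghader and A. Wehbe, ``Stability and controllability results for a Timoshenko system,'' arXiv:1901.03303, 2019.
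\bibitem{lions} J.-L. Lions, \emph{Contr\^olabilit\'e exacte, perturbations et stabilisation de syst\`emes distribu\'es}, vol. 2. Masson, 1988.
\bibitem{castro} A. M\"unch and C. Castro, ``Singular asymptotic expansion of the exact control for a linear model of the Rayleigh beam,'' arXiv:1907.04118, 2019.
\bibitem{coron} J.-M. Coron and S. Guerrero, ``Singular optimal control: a linear 1-D parabolic--hyperbolic example,'' \emph{Asymptot. Anal.}, vol. 44, 2005.
\bibitem{glass} O. Glass and S. Guerrero, ``Some exact controllability results for the linear KdV equation and uniform controllability in the zero-dispersion limit,'' \emph{Asymptot. Anal.}, vol. 60, 2008.
\bibitem{miller} L. Miller, ``How violent are fast controls for Schr\"odinger and plate vibrations?'' \emph{Arch. Ration. Mech. Anal.}, vol. 172, 2004.
\bibitem{tenenbaum} G. Tenenbaum and M. Tucsnak, ``New blow-up rates for fast controls of Schr\"odinger and heat equations,'' \emph{J. Differential Equations}, vol. 243, 2007.
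\bibitem{kato} T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed. Springer, 1976.
\bibitem{naimark} M. A. Naimark, \emph{Linear Differential Operators}, Part I. Ungar, 1967.
\bibitem{russell} D. L. Russell, ``Nonharmonic Fourier series in the control theory of distributed parameter systems,'' \emph{J. Math. Anal. Appl.}, vol. 18, 1967.
\bibitem{levin} B. Ya. Levin, \emph{Lectures on Entire Functions}. Amer. Math. Soc., 1996.
\bibitem{rakhmanov} E. A. Rakhmanov, ``Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable,'' \emph{Sb. Math.}, vol. 187, 1996.
\bibitem{buyarov} V. S. Buyarov and E. A. Rakhmanov, ``Families of equilibrium measures in an external field on the real axis,'' \emph{Sb. Math.}, vol. 190, 1999.
\bibitem{hm} S. P. Hastings and J. B. McLeod, ``A boundary value problem associated with the second Painlev\'e transcendent and the Korteweg--de Vries equation,'' \emph{Arch. Ration. Mech. Anal.}, vol. 73, 1980.
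\bibitem{bleher} P. Bleher and A. Its, ``Double scaling limit in the random matrix model: the Riemann--Hilbert approach,'' \emph{Comm. Pure Appl. Math.}, vol. 56, 2003.
\bibitem{claeys} T. Claeys and A. B. J. Kuijlaars, ``Universality of the double scaling limit in random matrix models,'' \emph{Comm. Pure Appl. Math.}, vol. 59, 2006.
\bibitem{baik} J. Baik and E. M. Rains, ``Limiting distributions for a polynuclear growth model with external sources,'' \emph{J. Stat. Phys.}, vol. 100, 2000.
\bibitem{tw} C. A. Tracy and H. Widom, ``Level-spacing distributions and the Airy kernel,'' \emph{Comm. Math. Phys.}, vol. 159, 1994.
\bibitem{nist} F. W. J. Olver et al., Eds., \emph{NIST Handbook of Mathematical Functions}. Cambridge Univ. Press, 2010.
\end{thebibliography}
\end{document}
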